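# How Little Can Zeroth-Order Adaptation Forget? An Exact Retention Floor for Forward-Only Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu, Mu, and Dai showed that zeroth-order (ZO) shaping contracts anisotropic retention curvature and leaves an isotropic floor. Their shape ignores all earlier tasks, so a learner with memory and adaptive queries might be expected to do better. We prove that it cannot on Gaussian regression streams, and we compute the floor exactly.

Consider $k$ tasks with $r$ examples each, $n=kr$ examples in total, and $q$ forward passes per task, each answered with $b$ bits. If $k\to\infty$ and $qb=o(nr)$, every learner without replay ends with expected average loss at least
$$
(1-o(1))\left(\sqrt{1+\beta^2}-\beta\right),\qquad \beta=q/n .
$$
The bound allows unlimited memory and computation, and it holds for every feature covariance. In high dimension, one ZO step per task with an inverse-square-root schedule attains it, while exact gradients reach loss zero. Scheduled ZO also matches any competing learner of comparable risk on almost every individual task. The range is sharp in order: $O(nr)$ bits per task suffice to break the floor.

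## 1 Introduction

Many defenses against forgetting rely on the geometry of earlier tasks. EWC [2] penalizes motion in sensitive directions, and GPM [3] projects it away. Forward-only adaptation appears to work without such information: ZeroFlow [4] and ZO-FC [5] report good retention with random queries of the kind used by MeZO [6].

Shu, Mu, and Dai [1] give a local explanation. For the norm-matched shape $P$ built from $q$ Gaussian directions in $\mathbb R^d$, they prove
$$
\mathbb E[P^\top HP]=(1-\tau)H+\tau\bar\lambda I,\qquad \bar\lambda=\frac{\operatorname{tr}H}{d},\quad \tau=\frac{d}{q+d+1}.
$$
ZO therefore moves the retention curvature $H$ toward the floor $\bar\lambda I$. They show that isotropic exposure is minimax when curvature is unknown, and their method RISE applies the shape to exact gradients.

Ignorance of curvature is an assumption in that benchmark. A real learner has queried every old loss. It could keep the answers, estimate curvature, and steer later updates into safe subspaces. We ask how much all such strategies can gain over a complete task stream. Appendix A places this question among earlier lower bounds.

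There are four results. First, we compute the final loss of scheduled ZO on each task and optimize the schedule, which gives the curve
$$
\Phi(\beta)\triangleq\sqrt{1+\beta^2}-\beta .
$$
Second, we prove that no forward-only learner improves on this curve, even in the leading constant. Third, we strengthen the comparison to individual tasks, so that other learners offer no new stability–plasticity tradeoffs. Fourth, we construct learners that break the floor at a larger budget, which locates where curvature estimation begins to pay.

## 2 Forgetting under Forward-Only Access

### 2.1 From One Step to a Task Stream

Task $t\in\{1,\dots,k\}$ has features $X_t\in\mathbb R^{r\times d}$ with i.i.d. $\mathcal N(0,\Sigma)$ rows, and labels $y_t\sim\mathcal N(0,I_r)$. All features and labels are independent. This models a linearized network that must store unrelated facts.

Throughout, $k\ge2$, $n=kr$, $\beta=q/n$, and $C$ denotes an absolute constant. For a final model $\hat\theta$, define
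$$
f_t(\theta)\triangleq\frac1r\|X_t\theta-y_t\|^2,\qquad L_t\triangleq\mathbb E f_t(\hat\theta),\qquad \mathcal R\triangleq\frac1k\sum_{t=1}^kL_t .
$$
The risk $\mathcal R$ charges for both failure to learn and failure to retain. Staying at $\theta=0$ gives risk $1$. If each task is fitted on arrival, $\mathcal R$ is the average forgetting. When $\operatorname{rank}\Sigma\ge n$, all tasks almost surely have a common exact solution.

### 2.2 Forward-Only Learners as the Comparison Class

**Definition 2.1 (Forward-Only Learner).** A *$(q,b)$-learner* meets the tasks in order and has $q$ rounds with each. In a round of task $t$, it chooses a probe $\theta\in\mathbb R^d$ and receives a $b$-bit answer. The answer is a function, selected by the learner, of $y_t$ and of the outputs $X_t\theta'$ at the probes $\theta'$ made so far in this task. Probes, answer functions, and $\hat\theta$ may depend measurably on all previous answers and on an independent random seed.

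A rounded loss value is one such answer. So are rounded minibatch losses, finite differences, and directional derivatives. The class therefore contains ZO with any optimizer, and any regularization or projection method that estimates curvature from these answers.

It also contains RISE, which reads the gradient $g$ only through scalars $\langle z,g\rangle$, provided those scalars are stored in $b$ bits. RISE spends one probe per direction and one more per step.

Memory is unrestricted, but an old task cannot be queried again.

## 3 Scheduling the ZO Shape

### 3.1 From Step Sizes to a Retention Profile

Let $Z_t=q^{-1}\sum_{j=1}^q z_{t,j}z_{t,j}^\top$ be the raw ZO shape, with independent standard Gaussian directions. For a schedule $c\in[0,1]^k$, start at $\theta_0=0$ and take one step per task:
$$
\theta_t=\theta_{t-1}-\frac{c_t\,r}{2\operatorname{tr}\Sigma}\,Z_t\nabla f_t(\theta_{t-1}). \tag{1}
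$$
Since $f_t$ is quadratic, this is exactly the two-point update of [1], with the norm-matching constant absorbed into the learning rate.

For $\gamma>0$, define the *retention profile* $F_t$ by
$$
S_0=1,\qquad S_t=(1+\gamma c_t^2)S_{t-1},\qquad F_t(c,\gamma)\triangleq(1-c_t)^2S_{t-1}+(S_k-S_t). \tag{2}
$$

**Lemma 3.1 (ZO Retention Profile).** *Fix $k,r,q,c$, set $\gamma=r/q$, and let $d_{\rm eff}\triangleq(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)\to\infty$. Under (1), $\mathbb E f_t(\theta_k)$ converges to*
$$
L_t^{\rm ZO}(c)\triangleq F_t(c,\gamma)+\frac{r+1}{q}c_t^2S_{t-1}. \tag{3}
$$
*With exact gradients, meaning $Z_t=I$ and $c_t=1$, it converges to $0$.*

The first term of $F_t$ is the part of task $t$ that was never learned. The second is the isotropic damage from later updates. A large step also raises $S_t$, so later tasks start with larger residuals and need larger updates.

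The gap from exact gradients persists in the regime that [1] identifies as favorable to ZO. For $g=\nabla f_t(0)$ and an old-task Hessian $H$,
$$
\frac{\mathbb E[g^\top Hg]}{\mathbb E\|g\|^2\;\mathbb E\bar\lambda}=\frac{d}{d_{\rm eff}},
$$
which can be arbitrarily large. This does not contradict [1], because equal step norms do not give equal progress on the new task.

### 3.2 From the Profile to the Best Schedule

**Lemma 3.2 (Optimal Schedule).** *Every schedule and every $\gamma>0$ satisfy*
$$
\frac1k\sum_tF_t(c,\gamma)\ge\left(1-\frac2k\right)\Phi\left(\frac1{\gamma k}\right). \tag{4}
$$
*Conversely, the schedule*
$$
c_t^\star=\frac{\beta}{\sqrt{1+\beta^2+2\beta t/k}}
$$
*satisfies $\frac1k\sum_tL_t^{\rm ZO}(c^\star)\le(1+4/k)\Phi(\beta)$.*

With orthonormal directions, the same schedule works in finite dimension and at finite precision.

**Proposition 3.3 (Finite-Precision Realization).** *If $\operatorname{rank}\Sigma\ge kq$ and $b\ge C\log(nq)$, then some $(q+1,b)$-learner that sees only rounded loss values has $\mathcal R\le(1+5/k)\Phi(\beta)$.*

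## 4 Why No Forward-Only Learner Forgets Less

Write $X_t=G_t\Sigma^{1/2}$ with $G_t$ standard Gaussian, and set
$$
A_t=[G_t,-y_t],\qquad w=(\Sigma^{1/2}\hat\theta,1),\qquad H_t=A_t^\top A_t/r .
$$
Then $A_t$ is standard Gaussian and $f_t(\hat\theta)=w^\top H_tw$. By adding unused Gaussian columns to $G_t$ and zeros to $w$, we may assume that $A_t$ has at least $q+2$ columns.

Let $\mathcal T_t$ be the $\sigma$-field generated by the seed and the answers through task $t$. The learner's *posterior retention curvature* is
$$
\bar H_t\triangleq\mathbb E[H_t\mid\mathcal T_t]=\mathbb E[H_t\mid\mathcal T_k],\qquad \bar H\triangleq\frac1k\sum_t\bar H_t . \tag{5}
$$
The two conditional expectations agree because later answers are functions of $\mathcal T_t$ and of independent tasks. In particular, $\mathcal R=\mathbb E[w^\top\bar Hw]$.

### 4.1 What Probes and Bits Can Reveal

**Lemma 4.1 (Probes Limit the Incoming Signal).** *Let $u$ be $\mathcal T_{t-1}$-measurable, and let $g=(\bar H_t-I)u$. Conditionally on $\mathcal T_{t-1}$,*
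$$
\mathbb Eg=0,\qquad \mathbb E\|g\|^2\le\frac{q+3}{r}\|u\|^2,\qquad \mathbb E[gg^\top]\preceq\frac2r\|u\|^2I .
$$
*Moreover, $\mathbb E\|\bar H\|_{\rm op}\le33(1+\beta)$.*

To measure how many flat directions a matrix has, define the convex function
$$
\chi(H)\triangleq\max_{\text{orthonormal bases }(x_i)}\ \sum_i(1-x_i^\top Hx_i)_+^2 .
$$

**Lemma 4.2 (Bits Limit the Known Flat Directions).** *For every $t$, $\ \mathbb E\chi(\bar H_t)\le K\triangleq3qb/r$.*

The two resources have different roles. Probes determine how far the learner must move to reduce a new loss. Bits determine in how many directions it can move safely. When $qb\ll nr$, it knows only about $K\ll n$ safe directions for an old task, while the later tasks impose order $n$ constraints.

**Lemma 4.3 (Small Risk Forces a Bounded Model).** *For every $\varepsilon\in(0,1/4]$ there is $\delta>0$ such that $qb\le\delta nr$ and $\mathcal R\le\Phi(\beta)/\varepsilon$ imply $\Pr(\|w\|^2>C\varepsilon^{-3})\le\varepsilon$.*

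### 4.2 Every Learner Induces a ZO Schedule

An arbitrary learner need not have iterates or step sizes. We recover both from the conditional expectations of its final output.

The main difficulty is that motion in the few safe directions is free, so ordinary squared displacement does not bound forgetting from below. The proof uses a potential that caps the variance charged to any one direction. It then shows that the uncharged motion is almost useless for learning most tasks.

**Proposition 4.4 (Reduction to a Schedule).** *For every $\varepsilon\in(0,1/4]$ there is $\delta>0$ with the following property. Suppose that $k\ge1/\delta$, $qb\le\delta nr$, and a $(q,b)$-learner has $\mathcal R\le\Phi(\beta)/\varepsilon$. Set $\gamma=(1-\varepsilon)^2r/(q+3)$. Then there is a deterministic schedule $c\in[0,1]^k$ such that at least $(1-3\varepsilon)k$ tasks satisfy*
$$
L_t\ge(1-\varepsilon)^4F_t(c,\gamma)-\varepsilon\Phi(\beta).
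$$

### 4.3 The Exact Retention Floor

**Theorem 4.5 (Forward-Only Retention Floor).** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, if $k\ge1/\delta$ and $qb\le\delta nr$, every $(q,b)$-learner satisfies*
$$
\mathcal R\ge(1-\varepsilon)\,\Phi(q/n)
$$
*for every $d$ and $\Sigma$.*

*Suppose in addition that $q\ge2$, $\operatorname{rank}\Sigma\ge kq$, and $b\ge C\log(nq)$. Then, as $k\to\infty$ and $qb/(nr)\to0$,*
$$
\inf_{(q,b)\text{-learners}}\mathcal R=(1+o(1))\left(\sqrt{1+(q/n)^2}-q/n\right).
$$

The error is relative and uniform in $\beta$, so the theorem also identifies the tail $n/(2q)$ when $n\ll q\ll nr/b$. The value of the floor does not depend on $b$.

Inverting $\Phi$ gives the price of retention. For $b=o(r)$, a fixed target risk $\ell\in(0,1)$ requires
$$
q\ge(1-o(1))\,\frac{1-\ell^2}{2\ell}\,kr
$$
probes per task. The total number of forward passes is thus quadratic in the number of tasks. In high dimension, $k$ exact gradients suffice.

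**Theorem 4.6 (Task-by-Task Domination).** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $k\ge1/\delta$, $qb\le\delta nr$, and $\beta\ge\varepsilon$. For every $(q,b)$-learner with $\mathcal R\le\Phi(\beta)/\varepsilon$, there is a schedule $c$ such that*
$$
L_t^{\rm ZO}(c)\le(1+\varepsilon)L_t+\varepsilon\Phi(\beta)
$$
*for all but at most $\varepsilon k$ tasks.*

A learner may prefer old tasks, recent tasks, or any chosen subset. Theorem 4.6 says that the shape of [1] reproduces this preference through its learning rates alone.

## 5 From Blindness to Curvature: When the Floor Breaks

The condition $qb\ll nr$ cannot be removed. At larger budgets, a learner can reconstruct every task on a common subspace and solve them jointly.

**Proposition 5.1 (Breaking the Floor).** *Assume $\operatorname{rank}\Sigma\ge2n$.*

1. *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all large $n$, some $(2n,C_\varepsilon r)$-learner has $\mathcal R\le\varepsilon$.*
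2. *For $b\ge4$, some $(2r(n+1),b)$-learner that sees only rounded loss values has $\mathcal R\le Cn^32^{-b/64}$.*

In the first case, $qb=O(nr)$ and the floor would be $\Phi(2)=\sqrt5-2$. The range of Theorem 4.5 is therefore sharp in order.

In the second case, the floor would be of order $1/r$, and $b=O(\log n)$ gives a risk below any prescribed inverse power of $n$. For loss queries at logarithmic precision, curvature estimation thus first helps between $q\asymp nr/\log n$ and $q\asymp nr$.

## 6 Conclusion

On Gaussian task streams, curvature blindness follows from forward-only access over almost the whole range of budgets below reconstruction. In that range, the shape of [1] with a suitable schedule is asymptotically optimal, and its risk is $\Phi(q/n)$.

The lower bound concerns dense Gaussian features, unrelated labels, finite-precision answers, and no replay. It does not cover exact real-valued answers or direct access to features, and structured tasks may allow better methods.

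## A Related Work and Positioning

**Zeroth-Order Adaptation and Drift.** The shape, its moments, and the curvature-agnostic benchmark come from [1]. Hoy et al. [7] show that evolution strategies diffuse in task-irrelevant directions, and they connect this drift to forgetting. The term $S_k-S_t$ in (2) is the same effect. Both papers analyze specified updates, whereas Theorem 4.5 covers all adaptive learners. Classical ZO lower bounds such as [8] concern optimization error on one objective that remains available throughout.

**Information Limits on Retention.** The closest lower bound is due to Dagan, Kur, and Shamir [9]. They prove that one-pass regression needs quadratic memory to reach a small constant residual. They pass between regression and approximate null vectors, as we do in Section 4. Memory requirements for continual learning are studied in [10, 12], and in [11] for quadratic regularizers. Those works restrict what is stored. We restrict what is observed, and obtain an exact curve in the number of probes. A bound depending only on total bits could not give this curve, since the curve does not depend on $b$.

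**Schedules for Continual Regression.** Forgetting rates for sequential fitting and for regularization schedules appear in [13, 14]. Optimal control has been used to tune SGD protocols [15], and Lemma 3.2 is a calculation of that kind. The new step is Proposition 4.4, which makes a scalar control problem binding on every forward-only learner.

**Proof Tools.** Orthonormalizing adaptive queries to a Gaussian matrix is standard; see [16]. Lemma 4.2 uses the usual entropy–exponential-moment inequality. The potential in Appendix B.7 is the linear estimation error in a Gaussian channel. Its use to discount a few directions of large variance is inspired by the measure decompositions of [17, 18].

## B Proofs

Since $1/\Phi(x)=x+\sqrt{1+x^2}=e^{\operatorname{arsinh}x}$, the function $\Phi$ is decreasing. For $x,y\ge0$ and $0<a\le1$,
$$
\frac1{1+2x}\le\Phi(x)\le\frac1{1+x},\qquad \Phi(x/a)\ge a\Phi(x),\qquad \Phi(x+y)\ge e^{-y}\Phi(x). \tag{6}
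$$
We abbreviate $\Phi(\beta)$ to $\Phi$.

### B.1 Proof of Lemma 3.1

Put $\hat z_{t,j}=z_{t,j}/\sqrt{\operatorname{tr}\Sigma}$ and $\rho_t=X_t\theta_{t-1}-y_t$. The step in (1) equals
$$
-\frac{c_t}{q}\sum_j\langle X_t\hat z_{t,j},\rho_t\rangle\,\hat z_{t,j}.
$$
Each final loss is therefore a fixed polynomial in the labels and the vectors $X_i\hat z_{t,j}$. Given the directions, these vectors are Gaussian. The conditional expected loss is thus a fixed polynomial in the Gram matrix $\Gamma=(\hat z_{t,j}^\top\Sigma\hat z_{t',j'})$.

The entries of $\Gamma-I$ are centered quadratic polynomials in Gaussians, with variance at most $2/d_{\rm eff}$. By Gaussian hypercontractivity they tend to zero in every $L^p$, $p<\infty$. It suffices to compute the losses at $\Gamma=I$.

In that case we may take $X_t$ standard Gaussian on $kq$ coordinates, with step $t$ confined to the $t$-th block of $q$ coordinates. Let $U_t$ be that block of columns of $X_t$. It is independent of $\rho_t$, and the step is $-c_tU_t^\top\rho_t/q$. The matrix $W=U_tU_t^\top/q$ satisfies
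$$
\mathbb EW=I,\qquad \mathbb EW^2=\left(1+\frac{r+1}q\right)I .
$$
Since $\mathbb E\|\rho_t\|^2/r=1+\mathbb E\|\theta_{t-1}\|^2$, induction gives $1+\mathbb E\|\theta_t\|^2=S_t$. The residual after step $t$ is $(I-c_tW)\rho_t$, so
$$
\mathbb Ef_t(\theta_t)=\left[(1-c_t)^2+\frac{r+1}{q}c_t^2\right]S_{t-1}.
$$
The columns of $X_t$ in later blocks are never used by the algorithm. They are independent of this residual and of $\theta_k$, so they add exactly $S_k-S_t$ to the final loss. This proves (3).

With exact gradients, the step is $-X_t^\top\rho_t/\operatorname{tr}\Sigma$. Let $X$ stack all the features. The final losses are polynomials in the labels and in $XX^\top/\operatorname{tr}\Sigma$. This matrix tends to $I_n$ in every $L^p$, and the losses vanish when it equals $I_n$. ∎

### B.2 Proof of Lemma 3.2

**Lower bound.** Put $x=1/(\gamma k)$ and $\alpha=x-1/k$. Expanding (2) gives
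$$
\frac1k\sum_tF_t=(1+\alpha)S_k-\alpha-\frac2k\sum_tc_tS_{t-1}.
$$
By Cauchy–Schwarz,
$$
\Big(\frac1k\sum_tc_tS_{t-1}\Big)^2\le\frac1k\sum_tc_t^2S_{t-1}^2=x\sum_tS_{t-1}(S_t-S_{t-1})\le\frac x2(S_k^2-1).
$$
We have $1+\alpha>0$ and $(1+\alpha)^2=2x+(\alpha^2+1-2/k)$. A second application of Cauchy–Schwarz gives
$$
(1+\alpha)S_k\ge\sqrt{2x}\sqrt{S_k^2-1}+\sqrt{\alpha^2+1-2/k}.
$$
The average profile is therefore at least $\sqrt{\alpha^2+1-2/k}-\alpha$. This expression is nonincreasing in $\alpha$, so it is at least
$$
\sqrt{x^2+1-2/k}-x=\frac{1-2/k}{\sqrt{x^2+1-2/k}+x}\ge(1-2/k)\Phi(x).
$$

**Upper bound.** Now $\gamma=1/(\beta k)$. Let $\omega(x)=\sqrt{1+\beta^2+2\beta x}$ and $\omega_t=\omega(t/k)$, so that $c_t=c_t^\star=\beta/\omega_t$.

With $a=\gamma c_t^2$, we have $\omega_{t-1}^2/\omega_t^2=1-2a$ and $(1+a)^2(1-2a)\le1$. Hence $S_t\le\omega_t/\omega_0$. Summing (3) and using $r+1\le2r$ gives
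$$
\frac1k\sum_tL_t^{\rm ZO}\le\frac1k\sum_tS_{t-1}\Big[(1-c_t)^2+\frac{t\,c_t^2}{k\beta}\Big]+\frac{S_k-1}{k}
\le\frac1k\sum_th(t/k)+\frac1{k\omega_0},
$$
where, with $\omega=\omega(x)$,
$$
h(x)=\frac{(\omega-\beta)^2+\beta x}{\omega_0\,\omega}=\frac1{\omega_0}\Big(\frac{3\omega}2-2\beta+\frac{\beta^2-1}{2\omega}\Big).
$$
The function $h$ is nonnegative and increasing, and $h(1)=1/\omega_0$. Substituting $dx=\omega\,d\omega/\beta$ yields
$$
\int_0^1h=\frac{1}{2\beta\omega_0}\Big[\omega\big((\omega-\beta)^2-1\big)\Big]_{\omega_0}^{1+\beta}=\frac{1-\Phi^2}{2\beta}=\Phi .
$$
The Riemann sum exceeds the integral by at most $h(1)/k$. Since $1/\omega_0\le2\Phi$, the claim follows. ∎

### B.3 Proof of Proposition 3.3

Choose $kq$ directions with $\Gamma=I$ and use the coordinates of B.1. Let $\mu=2^{-b/4}$. The oracle rounds a loss down to a multiple of $\mu^2$, and reports overflow if the loss is at least $1/\mu$. For $b\ge4$, this uses at most $2^b$ symbols.

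On task $t$, query $\theta_{t-1}$ and the points $\theta_{t-1}+\mu e_j$ for $j$ in block $t$. First ignore overflow. Multiplying each rounded difference by $r/(2\mu)$ gives
$$
\langle X_te_j,\rho_t\rangle+\nu_j,\qquad |\nu_j|\le\tfrac\mu2\big(\|X_te_j\|^2+r\big).
$$
Use these values in the step of B.1, with schedule $c^\star$. Both the step and the new residual divided by $\sqrt r$ are perturbed by at most $\eta=Cr\mu$ in $L^2$.

The independence properties used in B.1 still hold. Thus $\tilde S_t=1+\mathbb E\|\theta_t\|^2$ satisfies
$$
\sqrt{\tilde S_t}\le\sqrt{(1+\gamma c_t^2)\tilde S_{t-1}}+\eta .
$$
Induction gives $\tilde S_t\le(1+k\eta)^2S_t$, and the triangle inequality then gives
$$
\sqrt{L_t}\le(1+k\eta)\sqrt{L_t^{\rm ZO}}+\sqrt k\,\eta .
$$

Since $S_k\le\sqrt2$ and $k\eta\le1$, every queried loss has bounded mean. Some query overflows with probability at most $Ckq\mu$. In that case output $0$, which adds at most $C\sqrt{kq\mu}$ to the risk by Cauchy–Schwarz.

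By (6), $\Phi\ge1/(1+2q)$. For $b\ge C\log(nq)$, all these errors total at most $\Phi/k$. ∎

### B.4 Proof of Lemma 4.1

**Exposure.** Condition on $\mathcal T_{t-1}$ and assume $\|u\|=1$. The answers depend on $A_t$ only through its action on the label coordinate and on the $q$ vectors $(\Sigma^{1/2}\theta,0)$ given by the probes.

Place $u$ first in this list and apply Gram–Schmidt. Whenever a vector is dependent on its predecessors, substitute a new orthogonal unit vector by a fixed rule. This produces orthonormal vectors $u_1=u,\dots,u_{q+2}$, where $u_j$ is determined by the images $\xi_i=A_tu_i$ with $i<j$. The images determine all the answers.

By rotation invariance and induction, each $\xi_j$ is $\mathcal N(0,I_r)$ given its predecessors, and $A_t$ remains standard Gaussian on the unexposed orthogonal complement. Put $\Pi_t=\sum_ju_ju_j^\top$ and $B_t=\sum_j\xi_ju_j^\top$. The conditional mean of $H_t$ given all the images is
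$$
\tilde H_t=B_t^\top B_t/r+I-\Pi_t .
$$
As in (5), $\mathbb E[\tilde H_t\mid\mathcal T_k]=\mathbb E[\tilde H_t\mid\mathcal T_t]=\bar H_t$.

**Moments of $g$.** The mean vanishes because $\mathbb EH_t=I$. Next,
$$
(\tilde H_t-I)u=\Big(\frac{\|\xi_1\|^2}{r}-1\Big)u+\sum_{j=2}^{q+2}\frac{\langle\xi_j,\xi_1\rangle}{r}u_j
$$
has expected squared norm $2/r+(q+1)/r$. For any fixed $x$,
$$
\mathbb E\langle x,(H_t-I)u\rangle^2=\frac{\|x\|^2+\langle x,u\rangle^2}r\le\frac{2\|x\|^2}r .
$$
Conditional Jensen transfers both bounds to $g$.

**Operator norm.** Run the exposure on every task with a fixed $u$, and let $B$ stack $B_1,\dots,B_k$. Jensen gives $\mathbb E\|\bar H\|_{\rm op}\le1+\mathbb E\|B\|_{\rm op}^2/n$.

Fix a unit vector $a=(a_1,\dots,a_k)\in\mathbb R^n$ and put $Y_t=\sum_{i\le t}B_i^\top a_i$. Within task $t$, let $\zeta_j=\langle a_t,\xi_j\rangle$ and $x_j=\langle Y_{t-1},u_j\rangle$. Then
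$$
\|Y_t\|^2=\|Y_{t-1}\|^2+\sum_j(\zeta_j^2+2x_j\zeta_j),\qquad \sum_jx_j^2\le\|Y_{t-1}\|^2 .
$$
The value $x_j$ is determined before $\zeta_j\sim\mathcal N(0,\|a_t\|^2)$ is revealed. If $\lambda>0$ and $1/\lambda'=1/\lambda-2\|a_t\|^2>0$, a Gaussian integral gives
$$
\mathbb E_{\zeta_j}\exp\big(\lambda(\zeta_j^2+2x_j\zeta_j)-(\lambda'-\lambda)x_j^2\big)=\sqrt{\lambda'/\lambda}.
$$
Applying this successively in $j$ and using the bound on $\sum_jx_j^2$, we obtain
$$
\mathbb Ee^{\lambda\|Y_t\|^2}\le(\lambda'/\lambda)^{(q+2)/2}\,\mathbb Ee^{\lambda'\|Y_{t-1}\|^2}.
$$
Iterate backward from $\lambda=1/4$ at $t=k$. The last parameter is $1/2$, so $\mathbb Ee^{\|B^\top a\|^2/4}\le2^{(q+2)/2}$.

Take a $1/2$-net of the unit sphere with at most $5^n$ points. Then $\|B\|_{\rm op}$ is at most twice the maximum of $\|B^\top a\|$ on the net. Hence
$$
\mathbb E\|B\|_{\rm op}^2\le16\Big(n\ln5+\frac{q+2}2\ln2\Big)\le32n+6q . \qquad ∎
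$$

### B.5 Proof of Lemma 4.2

Condition on $\mathcal T_{t-1}$. The answers partition the values of $A_t$ into at most $2^{qb}$ cells, and $\bar H_t$ is constant on each cell.

Fix a cell of probability $\pi>0$ and a basis $(x_i)$ attaining $\chi(\bar H_t)$ there. With the constants $\alpha_i=(1-x_i^\top\bar H_tx_i)_+$, define
$$
\phi(A)=\frac12\sum_i\alpha_i\big(r-\|Ax_i\|^2\big).
$$
The mean of $\phi$ on the cell is $\frac r2\sum_i\alpha_i^2$. Under the full Gaussian law, the variables $\|Ax_i\|^2$ are independent chi-squares with $r$ degrees of freedom, so
$$
\ln\mathbb Ee^{\phi}=\frac r2\sum_i\big(\alpha_i-\ln(1+\alpha_i)\big)\le\frac r4\sum_i\alpha_i^2 .
$$
Jensen's inequality gives $\mathbb E[\phi\mid\text{cell}]\le\ln\mathbb Ee^\phi+\ln(1/\pi)$. Therefore $\chi(\bar H_t)\le(4/r)\ln(1/\pi)$ on the cell. Averaging over cells bounds the mean by $4qb\ln2/r\le K$. ∎

### B.6 Proof of Lemma 4.3

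Let $H'$ and $H''$ be the averages of $\bar H_t$ over $t\le\lfloor k/2\rfloor$ and over the remaining tasks. Both are $\preceq3\bar H$.

Let $\Pi$ project onto the eigenspaces of $H'$ with eigenvalue below $1/2$. Convexity of $\chi$ and Lemma 4.2 give
$$
\mathbb E\operatorname{rank}\Pi\le4\,\mathbb E\chi(H')\le4K\le12\delta n .
$$
The later tasks contain at least $n/2$ rows and are independent of $\Pi$. The sample covariance of $N$ standard Gaussian vectors in $\mathbb R^j$ has expected operator-norm error at most $C(\sqrt{j/N}+j/N)$ [19, Theorem 4.7.1]. By (5) and Jensen, for $\delta\le1$,
$$
\mathbb E\|\Pi H''\Pi-\Pi\|_{\rm op}\le C\sqrt\delta .
$$
Take $\delta$ small. By Markov's inequality and Lemma 4.1, the following hold together with probability at least $1-\varepsilon$:
$$
\Pi H''\Pi\succeq\tfrac14\Pi,\qquad \|\bar H\|_{\rm op}\le\Lambda\triangleq\frac{132(1+\beta)}\varepsilon,\qquad Q\triangleq w^\top\bar Hw\le\frac{2\Phi}{\varepsilon^2}.
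$$
On this event, write $w_1=\Pi w$ and $w_2=w-w_1$. Then
$$
\|w_2\|^2\le2w^\top H'w\le6Q,\qquad \|w_1\|^2\le12\,w_1^\top\bar Hw_1\le24\big(Q+\Lambda\|w_2\|^2\big).
$$
Thus $\|w\|^2\le(30+144\Lambda)Q\le C\varepsilon^{-3}$, because $(1+\beta)\Phi\le1$. ∎

### B.7 Proof of Proposition 4.4

Let $M=C\varepsilon^{-3}$ be the bound from Lemma 4.3, and put $v=w\,\mathbf 1\{\|w\|^2\le M\}$. Define
$$
v_t=\mathbb E[v\mid\mathcal T_t],\quad \Delta_t=v_t-v_{t-1},\quad N_t=\mathbb E\|v_t\|^2,\quad V_t=\operatorname{Cov}(v\mid\mathcal T_t).
$$
The last coordinate of $\mathbb Ev$ is at least $1-\varepsilon$. Hence
$$
(1-\varepsilon)^2\le N_0\le\dots\le N_k\le M,\qquad \mathbb E\|\Delta_t\|^2=N_t-N_{t-1}.
$$
Set $s=K/(\varepsilon\Phi)$, and introduce the capped variance and its associated matrix
$$
\psi(V)=\operatorname{tr}\big[V(I+sV)^{-1}\big],\qquad J_t=(I+sV_{t-1})^{-1}.
$$
We track three numbers:
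$$
a_t=\mathbb E[v_t^\top H_tv_t],\qquad p_t=\mathbb E\psi(V_t),\qquad m_t=\mathbb E\|J_t\Delta_t\|^2 .
$$
They measure the loss left on task $t$, the charged motion still to come, and the charged motion during task $t$.

**Step 1: Later motion causes forgetting.** Since $H_t\succeq0$, (5) gives
$$
L_t\ge\mathbb E[v^\top\bar H_tv]=a_t+\mathbb E\operatorname{tr}(\bar H_tV_t).
$$
For $x,h\ge0$, maximizing over $x$ shows that
$$
\frac{x}{1+sx}-hx\le\frac{(1-\sqrt h)_+^2}{s}\le\frac{(1-h)_+^2}{s}.
$$
Apply this in an eigenbasis of $V_t$, with $x$ an eigenvalue and $h$ the corresponding diagonal entry of $\bar H_t$. Summing gives $\operatorname{tr}(\bar H_tV_t)\ge\psi(V_t)-\chi(\bar H_t)/s$. By Lemma 4.2,
$$
L_t\ge a_t+p_t-\varepsilon\Phi . \tag{7}
$$

**Step 2: Charged motion uses up the potential.** The function $\psi(V)=s^{-1}\operatorname{tr}[I-(I+sV)^{-1}]$ is concave on positive semidefinite matrices, with gradient $(I+sV)^{-2}$. Therefore
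$$
\psi(V_{t-1})-\psi(V_t)\ge\operatorname{tr}\big[J_t^2(V_{t-1}-V_t)\big].
$$
The matrix $J_t$ is $\mathcal T_{t-1}$-measurable. The law of total covariance gives
$$
\mathbb E[V_{t-1}-V_t\mid\mathcal T_{t-1}]=\mathbb E[\Delta_t\Delta_t^\top\mid\mathcal T_{t-1}].
$$
Taking expectations, and also using $0\preceq J_t\preceq I$, we obtain
$$
m_t\le p_{t-1}-p_t,\qquad m_t\le N_t-N_{t-1}. \tag{8}
$$

**Step 3: Learning requires motion.** Let $g_t=(\bar H_t-I)v_{t-1}$. Since $\mathbb E[v_{t-1}^\top H_tv_{t-1}]=N_{t-1}$, Cauchy–Schwarz gives
$$
\sqrt{a_tN_{t-1}}\ge\mathbb E[v_t^\top H_tv_{t-1}]=\mathbb E\langle v_t,v_{t-1}+g_t\rangle=N_{t-1}+\mathbb E\langle\Delta_t,g_t\rangle .
$$
Split the last term as
$$
\langle\Delta_t,g_t\rangle=\langle J_t\Delta_t,g_t\rangle+\langle\Delta_t,(I-J_t)g_t\rangle .
$$
Lemma 4.1 gives $\mathbb E\|g_t\|^2\le(q+3)N_{t-1}/r$. We also have $\|v_{t-1}\|^2\le M$ and
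$$
\operatorname{tr}\big[(I-J_t)^2\big]\le\operatorname{tr}(I-J_t)=s\psi(V_{t-1}).
$$
The covariance bound in Lemma 4.1 therefore gives $\mathbb E\|(I-J_t)g_t\|^2\le2Msp_{t-1}/r$. Consequently,
$$
\sqrt{a_tN_{t-1}}\ge N_{t-1}-\sqrt{\frac{q+3}{r}N_{t-1}m_t}-\sqrt{\frac{2Msp_{t-1}}{r}(N_t-N_{t-1})}. \tag{9}
$$

**Step 4: Uncharged motion rarely helps.** Let $\mathcal G$ be the set of tasks with
$$
t-1\ge\varepsilon k\qquad\text{and}\qquad N_t-N_{t-1}\le\frac M{\varepsilon k}.
$$
The two conditions exclude at most $\varepsilon k+1$ and $\varepsilon k$ tasks. Thus $|\mathcal G|\ge(1-3\varepsilon)k$ once $k\ge1/\varepsilon$.

By (7), $\sum_{t=1}^kp_t\le k(\mathcal R+\varepsilon\Phi)\le2k\Phi/\varepsilon$. By (8), $p_t$ is nonincreasing. For $t\in\mathcal G$, it follows that $p_{t-1}\le2\Phi/\varepsilon^2$, and hence $sp_{t-1}\le2K/\varepsilon^3$.

The last term in (9) is then at most
$$
2M\varepsilon^{-2}\sqrt{K/n}\le2M\varepsilon^{-2}\sqrt{3\delta}.
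$$
Choose $\delta$, depending only on $\varepsilon$, so that this is at most $\varepsilon(1-\varepsilon)^2\le\varepsilon N_{t-1}$. By the definition of $\gamma$, (9) becomes
$$
\sqrt{a_t}\ge(1-\varepsilon)\Big(\sqrt{N_{t-1}}-\sqrt{m_t/\gamma}\Big),\qquad t\in\mathcal G. \tag{10}
$$

**Step 5: Extract the schedule.** For every $t$, define
$$
c_t=\min\left\{1,\sqrt{\frac{m_t}{\gamma N_{t-1}}}\right\},
$$
and let $S_t$ be given by (2). Then $m_t\ge\gamma c_t^2N_{t-1}$.

The second inequality in (8) gives $N_t\ge N_0S_t$ by induction. Hence $m_t\ge N_0(S_t-S_{t-1})$. Summing the first inequality in (8) over later tasks gives
$$
p_t\ge N_0(S_k-S_t).
$$
For $t\in\mathcal G$, (10) and $a_t\ge0$ give
$$
a_t\ge(1-\varepsilon)^2(1-c_t)^2N_0S_{t-1}.
$$
Substitute both bounds into (7) and use $N_0\ge(1-\varepsilon)^2$. ∎

### B.8 Proof of Theorem 4.5

We may assume $\mathcal R\le\Phi$. Apply Proposition 4.4 with a small parameter $\eta$ and with $k\ge1/\eta$. Let $\mathcal G$ be the resulting set of $k'\ge(1-3\eta)k$ tasks.

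Setting $c_t=0$ outside $\mathcal G$ can only decrease each $S_t$ and each increment $S_t-S_{t-1}$. It therefore can only decrease $F_t$ for $t\in\mathcal G$. The new values form the profile of a stream of length $k'$, so (4) gives
$$
\mathcal R\ge(1-\eta)^4\,\frac{k'-2}{k}\,\Phi\Big(\frac1{\gamma k'}\Big)-\eta\Phi,
\qquad
\frac1{\gamma k'}\le\frac{\beta+3/n}{(1-\eta)^2(1-3\eta)}.
$$
By (6), $\mathcal R\ge(1-C\eta)\Phi$. Taking $\eta=\varepsilon/C$ proves the lower bound.

For the matching upper bound, use Proposition 3.3 with $q-1$ directions. By (6), $\Phi(\beta-1/n)\le e^{1/n}\Phi$. ∎

### B.9 Proof of Theorem 4.6

Apply Proposition 4.4 with $\eta=\varepsilon^2/100$, and let $\gamma_0=r/q$. Since $q\ge\varepsilon k$, for small $\delta$ we have
$$
1\ge\gamma/\gamma_0\ge1-3\eta,\qquad k(\gamma_0-\gamma)\le3\eta/\varepsilon .
$$
Replacing $\gamma$ by $\gamma_0$ multiplies each $S_t$ by at most $e^{k(\gamma_0-\gamma)}$. Because $S_k-S_t=\gamma\sum_{j>t}c_j^2S_{j-1}$, all but $3\eta k$ tasks satisfy
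$$
F_t(c,\gamma_0)\le\frac{e^{3\eta/\varepsilon}}{1-3\eta}F_t(c,\gamma)\le(1+\varepsilon)(L_t+\eta\Phi).
$$
The remaining term in (3) is at most $2e^{1/\beta}/(\beta k)$. By (6) and $\beta\ge\varepsilon$, this is at most $2e^{1/\varepsilon}(2+1/\varepsilon)\Phi/k$, which is below $\varepsilon\Phi/2$ for small $\delta$. ∎

### B.10 Proof of Proposition 5.1

In both parts, work in coordinates in which the features are standard Gaussian. Let $X$ and $y$ stack all the tasks.

**Part 1.** Use $2n$ coordinates. Partition $\mathbb R$ into finitely many cells on which a standard Gaussian has conditional variance at most $\varepsilon/20$. Short intervals and two distant tails suffice.

Probe each coordinate, and let the answer name the cells of the $r$ outputs and the $r$ labels. This takes $C_\varepsilon r$ bits. Replace each entry by its cell mean to obtain $\hat X$ and $\hat y$. Their entries are i.i.d., bounded, and centered, with some variance $\sigma^2>0$.

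For such an $n\times2n$ matrix, the Bai–Yin theorem [20] gives $s_{\min}(\hat X)/\sqrt n\to(\sqrt2-1)\sigma$. Also $\|\hat y\|/\sqrt n\to\sigma$. With probability tending to one, $\hat X\theta=\hat y$ thus has a solution of norm at most $3$. Output it if it exists, and output $0$ otherwise.

Given the answers, the quantization errors are independent and centered. Hence $\mathcal R\le(3^2+1)\varepsilon/20+o(1)$.

**Part 2.** Use $n$ coordinates and the rounded oracle of B.3, with $\mu=2^{-b/4}$. For $i\le r$,
$$
\frac r4\big[f_t(\theta+e_i)-f_t(\theta-e_i)\big]=\langle X_te_i,X_t\theta-y_t\rangle .
$$
Evaluate these differences at $\theta=0,e_1,\dots,e_n$, using $2r(n+1)$ probes per task. Let $D$ be block diagonal, with $t$-th block equal to the transpose of the first $r$ columns of $X_t$. Without overflow, the answers determine an estimate $\hat E$ of $D[X,-y]$ with operator-norm error at most $\eta=2n^2\mu^2$.

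Set $T=\mu^{-1/8}$. Output a $\theta$ satisfying $\|(\theta,1)\|\le T$ and $\|\hat E(\theta,1)\|\le\eta T$. If none exists, or if overflow occurs, fall back to $0$.

A standard Gaussian $j\times j$ matrix $G$ satisfies $\Pr(\|G^{-1}\|_{\rm op}>x)\le2.35\sqrt j/x$ [21]. There are three contributions to the risk.

- The exact solution $X^{-1}y$ violates the norm constraint with probability at most $Cn/T$, and overflow has probability at most $Cn^2\mu$. Outside these events the exact solution is admissible. By Cauchy–Schwarz, the fallback contributes at most $Cn\mu^{1/16}$.
- If $\|D^{-1}\|_{\rm op}\le1/\mu$, every admissible output has $\|X\theta-y\|\le2\eta T/\mu$. This contributes at most $16n^3\mu^{7/4}$.
- The event $\|D^{-1}\|_{\rm op}>1/\mu$ has probability at most $Cn\mu$. The average loss is always at most $T^2\|[X,y]\|_{\rm F}^2/n$, so this event contributes at most $Cn^{3/2}\mu^{1/4}$.

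The sum is at most $Cn^3\mu^{1/16}=Cn^32^{-b/64}$. ∎
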